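\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\def\smallsection#1{\medskip\noindent\textbf{#1}.}

\title[Extremal delays and pathwise stability]{Extremal Delays and Pathwise Stability for Linear Equations With Delayed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gramians of a linear stochastic equation with delays in the noise do not depend on the delays. We ask which delays are the most dangerous for individual trajectories. To an equation with stable drift matrix and one independent Brownian motion per delay we attach a number $\rho_\infty$, the growth rate of a delay-free lattice system. If $\rho_\infty<1$, the equation is almost surely exponentially stable once all delays exceed a constant, whatever their ratios. If $\rho_\infty>1$, it is unstable for some arbitrarily large delays. For scalar equations the same threshold governs all nonnegative delays; this fails in dimension two. For mean-square stable scalar equations with zero history, we also find sharp upper and lower bounds on the output energy in the convex order.
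\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the trajectories of the stochastic delay differential equation (SDDE)
\begin{equation}\label{eq:sdde}
\begin{split}
dX_t&=AX_t\,dt+\sum_{i=1}^kN_iX_{t-\tau_i}\,dW^i_t,\\
X_0&=\xi\in\mathbb R^d,\qquad X_t=f_t\ \text{ for }-\tau_{\max}\le t<0.
\end{split}
\end{equation}
The $W^i$ are independent Brownian motions. The state $\xi$ and the history $f\in C([-\tau_{\max},0],\mathbb R^d)$ are deterministic. Throughout, we assume $|e^{At}|\le Ce^{-\omega t}$ for some $\omega>0$.

Becker and Richter \cite{BR} apply balanced truncation to \eqref{eq:sdde}. They show that its \emph{Gramians} solve Lyapunov equations in which the delays do not occur. These equations are governed by the spectral radius $\rho$ of the map
\[
R\mapsto\sum_{i=1}^k\int_0^\infty e^{A^Tx}N_i^TRN_ie^{Ax}\,dx .
\]
If $\rho<1$ and $f=0$, the observability Gramian gives the \emph{mean} output energy for every choice of delays. The law of this energy does depend on the delays, and trajectories may decay although $\rho>1$. This suggests the following question:

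\begin{quote}
Among all equations \eqref{eq:sdde} with the same matrices, which delays are the worst for the trajectories, and what takes the place of $\rho$ as the exact threshold for almost sure stability?
\end{quote}

We show that the threshold is set by large delays without resonances. For scalar equations these are the worst of all delays. For systems they are the worst among large delays.

For deterministic equations, stability for all delays is characterized in \cite{HIT}. For linear SDDEs, the exact criteria we know concern the mean square, see \cite{AMR} for the scalar case and \cite{AT} for recent work on systems. Pathwise, Mohammed and Scheutzow \cite{MS} bound the growth rate of the scalar equation with one delay and no drift, and Scheutzow \cite{S} proves that this rate exists. We are not aware of an exact almost sure criterion that is uniform in the delays.

In the physics literature, long delays are commonly viewed as space dimensions \cite{YG}, and they have been related heuristically to random growth and multiplicative noise \cite{PL,JK}. Our lattice system is a directed polymer with signed, matrix-valued weights. From polymer theory we borrow martingale concentration \cite{LW} and finite-volume criteria for fractional moments \cite{CV}. Comparison in the convex order is known for diffusions \cite{H,CFG} and for polymers with positive weights \cite{J}. Here the weights can cancel, and we obtain the necessary convexity from the conditionally Gaussian structure that the delays create.

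\subsection{Outline of the article}
\begin{itemize}
\item Section \ref{sec:nut} explains how the lattice system arises from the Volterra series.
\item Section \ref{sec:gauss} collects estimates on Gaussian quadratic forms and applies them to the lattice system.
\item Section \ref{sec:proof} establishes the threshold for systems.
\item Section \ref{sec:scalar} treats scalar equations with arbitrary delays.
\item Section \ref{sec:ex} compares the new threshold with $\rho$ in examples.
\end{itemize}

\subsection{Main results}
Take independent Brownian motions $W^{m,i}$, indexed by $m\in\mathbb N_0^k$ and $1\le i\le k$. The \emph{lattice system} consists of the matrix $Y_0(x)=e^{Ax}$ and, for $m\neq0$, the solutions of
\begin{equation}\label{eq:lattice}
dY_m=AY_m\,dx+\sum_{i:\,m_i\ge1}N_iY_{m-e_i}\,dW^{m,i}_x,\qquad Y_m(0)=0.
\end{equation}
We call $|m|=m_1+\dots+m_k$ the \emph{level} of $m$, and put
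\[
Q_n:=\sum_{|m|=n}\int_0^\infty Y_m^TY_m\,dx,\qquad Z_n:=\tr Q_n .
\]
The system is \emph{irreducible} if $A,N_1,\dots,N_k$ have no nontrivial common invariant subspace in $\mathbb R^d$. In this case we define
\[
\rho_\infty:=\exp\Big(\limsup_{n\to\infty}\tfrac1n\E\log Z_n\Big).
\]
In general, we bring the matrices to block upper triangular form with irreducible diagonal blocks, and let $\rho_\infty$ be the maximum over these blocks. Jensen's inequality gives $\rho_\infty\le\rho$. Both numbers are multiplied by $\beta^2$ when every $N_i$ is multiplied by $\beta$.

We call \eqref{eq:sdde} \emph{almost surely exponentially stable} if there is $\gamma>0$, possibly depending on the delays, such that $\sup_te^{\gamma t}|X_t|<\infty$ almost surely for each $(\xi,f)$. The extremal delays will be
\begin{equation}\label{eq:sep}
\tau_i=T+T^{i/(k+1)},\qquad T\to\infty .
\end{equation}

\begin{theo}[Systems with large delays]\label{theo:sys}
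Let $d$ and $k$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\rho_\infty<1$, there is $T_0$ such that \eqref{eq:sdde} is almost surely exponentially stable for every $\tau\in[T_0,\infty)^k$.
\item[(b)] If $\rho_\infty>1$, then for the delays \eqref{eq:sep} with $T$ large enough there is $\xi$ such that the solution with zero history satisfies $\limsup_{t\to\infty}t^{-1}\log|X_t|>0$ almost surely.
\end{enumerate}
\end{theo}

Section \ref{sec:proof} contains the proof. For scalar equations the delays need not be large.

\begin{theo}[Scalar equations with arbitrary delays]\label{theo:scalar}
Let $d=1$. If $\rho_\infty<1$, then \eqref{eq:sdde} is almost surely exponentially stable for every $\tau\in[0,\infty)^k$. If $\rho_\infty>1$, this fails for some $\tau$.
\end{theo}

We make no claim for $\rho_\infty=1$. Section \ref{sec:ex} shows that the first assertion of Theorem \ref{theo:scalar} is false for $d=2$.

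Behind Theorem \ref{theo:scalar} is a comparison of distributions. For $d=1$ write $A=-a$, $N_i=b_i$ and $b^2=\sum_ib_i^2$, so that $\rho=b^2/(2a)$. Let $\mathcal E_\tau:=\int_0^\infty X_t^2\,dt$ be the energy of the solution with $\xi=1$ and $f=0$, and let $\mathcal E_\infty:=\sum_nZ_n$.

\begin{theo}[Extremal laws of the energy]\label{theo:cx}
Let $d=1$ and $0<\rho<1$. For every $\tau\in[0,\infty)^k$,
\[
\mathcal E_\infty\le_{\mathrm{cx}}\mathcal E_\tau\le_{\mathrm{cx}}\frac1{2b^2\,\Gamma_\mu},\qquad\mu=\frac12+\frac a{b^2},
\]
where $\Gamma_\mu$ is a gamma variable of shape $\mu$ and scale one. The common mean is the Gramian $1/(2a-b^2)$. The upper bound is attained at $\tau=0$, and the lower bound is the limit in law along \eqref{eq:sep}.
\end{theo}

Theorems \ref{theo:scalar} and \ref{theo:cx} are proved at the end of Section \ref{sec:scalar}.

\subsection*{Notation}
For vectors and matrices, $|\cdot|$ is the Euclidean norm. For functions of time, $\|\cdot\|$ is the $L^2$ norm. The filtration of the $W^i$ is $(\mathcal F_t)$. Constants $C,c>0$ may depend on the matrices and on an exponent $\theta$, but not on $n$ or on the delays. We write $U\le_{\mathrm{cx}}U'$ if $\E\phi(U)\le\E\phi(U')$ for all convex $\phi$. We often use that $x\mapsto x^\theta$ and $u\mapsto\|u\|^{2\theta}$ are subadditive for $0<\theta\le1/2$.

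\section{The lattice system in a nutshell}\label{sec:nut}

Let $f=0$, and sort the Volterra series of \eqref{eq:sdde} by the number $m_i$ of times that $W^i$ is used. This gives the orthogonal expansion
\begin{equation}\label{eq:unfold}
X_t=\sum_m\widetilde Y_m(t-m\cdot\tau)\,\xi .
\end{equation}
Here $\widetilde Y_m$ vanishes for negative arguments. It is given by the same iterated integrals as $Y_m$, with $W^{m,i}_x$ replaced by $W^i_{m\cdot\tau+x}-W^i_{m\cdot\tau}$. At level $n$ the kernels are $e^{Ax_n}N_{i_n}\cdots N_{i_1}e^{Ax_0}$ with $x_0+\dots+x_n=x$. By It\^o's isometry, $\widetilde Y_m$ and $Y_m$ have the same second moments, and
\begin{equation}\label{eq:weight}
\sum_{|m|=n}\E\int_0^\infty e^{\omega x}|Y_m(x)|^2\,dx\le C^{n+1}.
\end{equation}
This is why the Gramians ignore the delays. The delays only decide which sites $m$ overlap in time and share their noise.

\begin{lemm}\label{lem:limit}
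Let $f=0$ and let $T\to\infty$ in \eqref{eq:sep}. For fixed $n$, the matrix $Q_{n,T}$ of the quadratic form $\xi\mapsto\int_{nT}^{(n+1)T}|X_t|^2dt$ converges in law to $Q_n$, and $\E Q_{n,T}\to\E Q_n$. If $d=1$ and $\rho<1$, then $\mathcal E_\tau\to\mathcal E_\infty$ in law.
\end{lemm}

\begin{proof}
The distances between the points $m\cdot\tau$, $|m|\le n$, tend to infinity. Choose $\Delta\to\infty$ smaller than these distances, with $\Delta=o(T)$. The intervals $[m\cdot\tau,m\cdot\tau+\Delta]$ are disjoint, so $(\widetilde Y_m)_{|m|\le n}$ and $(Y_m)_{|m|\le n}$ have the same law on $[0,\Delta]$. By \eqref{eq:weight}, their parts on $(\Delta,\infty)$ tend to zero in mean square.

For large $T$, the intervals of level $n$ lie in $[nT,(n+1)T]$. Those of lower level lie before it, and higher levels start after it. This proves the assertions on $Q_{n,T}$. For the last assertion, note in addition that the levels above $n$ in \eqref{eq:unfold} have mean energy $\rho^{n+1}/(2a(1-\rho))$ for all delays.
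\end{proof}

We call $F^i_t:=N_iX_{t-\tau_i}$ the \emph{forcing}, and write $F=(F^1,\dots,F^k)$.

\begin{lemm}\label{lem:path}
If $0<\gamma<\omega$ and $\int_0^\infty e^{2\gamma t}|F_t|^2dt<\infty$ almost surely, then $\sup_te^{\gamma t}|X_t|<\infty$ almost surely.
\end{lemm}

\begin{proof}
The local martingale $L_t=\sum_i\int_0^te^{\gamma s}F^i_s\,dW^i_s$ converges, so its paths are bounded. Integration by parts gives
\[
e^{\gamma t}X_t=e^{(A+\gamma)t}\xi+L_t+\int_0^t(A+\gamma)e^{(A+\gamma)(t-s)}L_s\,ds.\qedhere
\]
\end{proof}

\section{Gaussian quadratic forms and the lattice system}\label{sec:gauss}

\subsection{Quadratic forms}

\begin{lemm}\label{lem:multi}
Let $\eta_1,\dots,\eta_r$ be independent families of white noises. Let $\Psi$ be a finite sum of Hilbert-space-valued multiple Wiener integrals, each involving each family at most once. Suppose that $\Xi=\|\Psi\|^2$ has positive mean. Then, with an absolute constant $c_0$,
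\begin{gather}
\E\,\Xi^{-\theta}\le e^{c_0r}(\E\,\Xi)^{-\theta},\qquad\E\,\Xi^{\theta}\ge e^{-c_0r}(\E\,\Xi)^{\theta}\qquad(0<\theta\le\tfrac14),\label{eq:rev}\\
\E\,\Xi^\theta\le\exp\big(\theta\,\E\log\Xi+c_0\theta^2r\big)\qquad(|\theta|\le\tfrac18).\label{eq:conc}
\end{gather}
\end{lemm}

\begin{proof}
For $r=1$, the vector $\Psi$ is Gaussian, possibly with nonzero mean. Hence $\Xi/\E\,\Xi$ is a convex combination of variables $(\nu+\lambda g)^2$, with $g$ standard normal and $\nu^2+\lambda^2=1$. By convexity,
\[
\E(\Xi/\E\,\Xi)^{-1/4}\le\sup_{\nu^2+\lambda^2=1}\E|\nu+\lambda g|^{-1/2}<\infty .
\]
So $\E\exp(\frac14|\log(\Xi/\E\,\Xi)|)$ is bounded by an absolute constant. This gives the first bound in \eqref{eq:rev}, and Taylor's formula gives \eqref{eq:conc}.

For general $r$, let $\E_l$ denote integration over $\eta_l$. Then $\E_1\Xi$ is a variable of the same kind in $\eta_2,\dots,\eta_r$, for a larger Hilbert space. The first bound in \eqref{eq:rev} follows by induction, and the second from $\E\,\Xi^\theta\cdot\E\,\Xi^{-\theta}\ge1$.

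The martingale differences of $\log\Xi$ are $D_l=\E[\log\Xi-\E_l\log\Xi\mid\eta_1,\dots,\eta_l]$. Jensen's inequality and the case $r=1$ give $\E[e^{\theta D_l}\mid\eta_1,\dots,\eta_{l-1}]\le e^{c_0\theta^2}$, which proves \eqref{eq:conc}.
\end{proof}

The lemma applies to $Z_n$ and $v^TQ_nv$ with $r=n$, taking one family per level. By \eqref{eq:conc} and the Borel--Cantelli lemma, an irreducible system satisfies
\begin{equation}\label{eq:as}
\rho_\infty=\limsup_{n\to\infty}Z_n^{1/n}\quad\text{almost surely}.
\end{equation}
If moreover $\rho_\infty<1$, then \eqref{eq:conc} gives, for all sufficiently small $\theta>0$,
\begin{equation}\label{eq:decay}
\E Z_n^\theta\le Ce^{-cn}.
\end{equation}

\begin{lemm}\label{lem:cov}
Let $V_K$ be a centred Gaussian vector with trace class covariance $K$, and let $0<\theta<1$. Then $(z,K)\mapsto\E(z+\|V_K\|^2)^\theta$ is concave and nondecreasing on $z\ge0$, $K\ge0$.
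\end{lemm}

\begin{proof}
Fix an orthonormal basis and independent standard normal variables $g_j$. Then $\|V_K\|^2$ has the law of the $L^2$ limit $\sum_{j,l}K_{jl}g_jg_l$, which is nonnegative and linear in $K$.
\end{proof}

\subsection{Changing the start of the lattice system}
Let $y_0$ be a vector- or matrix-valued function, possibly random, that is independent of the noise at levels $n\ge1$. Let $(y_m)$ solve \eqref{eq:lattice} with $y_0$ in place of $Y_0$, and put $Z_n[y_0]:=\sum_{|m|=n}\|y_m\|^2$.

\begin{corr}\label{cor:mono}
Let $0<\theta<1$. Multiplying the coefficients of the $dW^{m,i}$ by deterministic functions with values in $[0,1]$ does not increase $\E Z_n[y_0]^\theta$. This remains true if the kernel $e^{Ax}$ is truncated in the integral form of \eqref{eq:lattice}.
\end{corr}

\begin{proof}
Insert the factors one level at a time. Given $y_0$ and the noise at all other levels, $(y_m)_{|m|=n}$ is centred Gaussian, and the factors decrease its covariance. Apply Lemma \ref{lem:cov}.
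\end{proof}

\begin{prop}\label{prop:start}
Let $0<\theta\le1/8$.
\begin{enumerate}
\item[(i)] If $|y_0(x)|\le Ke^{-\omega x}$ with a random variable $K$, then $\E Z_n[y_0]^\theta\le C\,\E K^{2\theta}\,\E Z_n^\theta$.
\item[(ii)] If the system is irreducible, then $\E Z_n^\theta\le C\,\E(v^TQ_nv)^\theta$ for all unit vectors $v$.
\end{enumerate}
\end{prop}

\begin{proof}
The case $n=0$ is clear, so let $n\ge1$. Let $Q_{n-1}^{m,x}$ be the matrix $Q_{n-1}$ of the lattice system started at site $m$ and time $x$. Put
\[
H^m(x):=\sum_iN_i^TQ_{n-1}^{m+e_i,x}N_i,\qquad\widehat Z:=\int_0^1\tr H^0(x)\,dx .
\]
The law of $H$ is invariant under shifts of $m$ and $x$, and $H^m$ depends only on the levels above $|m|+1$. Integrating over the noise at level $j+1$ gives
\begin{equation}\label{eq:onelevel}
\E_{j+1}Z_{j+n}[y_0]=\sum_{|m|=j}\int_0^\infty\tr\big(y_my_m^TH^m\big)\,dx .
\end{equation}
We may take $K=\sup_xe^{\omega x}|y_0(x)|$, which is independent of $H$. For $j=0$, Jensen's inequality and a splitting into unit intervals yield
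\begin{equation}\label{eq:up}
\E Z_n[y_0]^\theta\le C\,\E K^{2\theta}\,\E\widehat Z^\theta .
\end{equation}

Now let $y_0$ be deterministic and $P_m:=\E\,y_my_m^T$. Apply \eqref{eq:rev} to the levels $1,\dots,j+1$, conditionally on the others. Keeping one term of \eqref{eq:onelevel} and using shift invariance, we obtain for $|m|=j<d$ and $z\ge0$
\begin{equation}\label{eq:low}
\E Z_{j+n}[y_0]^\theta\ge c\,\E\Big(\int_0^\infty\tr\big(P_m(z+x)H^0(x)\big)dx\Big)^\theta .
\end{equation}
For $y_0=Y_0$ and $j=z=0$ this gives $\E Z_n^\theta\ge c\,\E\widehat Z^\theta$. Together with \eqref{eq:up}, it proves (i).

For (ii) take $y_0=Y_0v$. The ranges of the $P_m(z)$ with $|m|\le j$ and $z>0$ span the space
\[
U_j=\operatorname{span}\{e^{Ax_l}N_{i_l}\cdots N_{i_1}e^{Ax_0}v:\ l\le j,\ x_0,\dots,x_l\ge0\}.
\]
These spaces are $A$-invariant and increase strictly until they are invariant under all $N_i$. Hence $U_{d-1}=\mathbb R^d$. So there are $\delta>0$ and finitely many pairs $(m,z)$ with $|m|<d$ for which $\sum_{(m,z)}P_m(z+x)\ge cI$ on $0\le x\le\delta$. By continuity and compactness, $\delta$, $c$ and the number of pairs can be chosen uniformly in $v$. Subadditivity and \eqref{eq:low} now give
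\[
\E\widehat Z^\theta\le C\sum_{j<d}\E(v^TQ_{n+j}v)^\theta\le C\,\E(v^TQ_nv)^\theta .
\]
The last step uses $\E_{l+1}v^TQ_{l+1}v\le Cv^TQ_lv$. Finally, apply \eqref{eq:up} with $y_0=Y_0$.
\end{proof}

\section{Proof of Theorem \ref{theo:sys}}\label{sec:proof}

\subsection{Stability}
Let $\rho_\infty<1$ and $\tau_{\min}\ge1$. Fix $\theta\le1/8$ such that \eqref{eq:decay} holds for all diagonal blocks. The forcing solves $F=F_{\rm in}+\mathcal VF$, where
\[
(\mathcal VF)^i_t:=\sum_j\int_0^{(t-\tau_i)_+}N_ie^{A(t-\tau_i-s)}F^j_s\,dW^j_s .
\]
Here $F^i_{\rm in}(t)$ equals $N_if_{t-\tau_i}$ for $t<\tau_i$, and $N_ie^{A(t-\tau_i)}\xi$ afterwards. The solution is unique by the method of steps.

Let $I_j=[j,j+1)$. Let $\mathfrak X$ be the space of processes $F$ such that $F\ind_{I_j}$ is $\mathcal F_j$-measurable for every $j\in\mathbb N_0$ and
\[
\|F\|_{\mathfrak X}:=\sum_j\E\|F\ind_{I_j}\|^{2\theta}<\infty .
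\]
This expression is subadditive and defines a complete metric, so Neumann series are available. By conditioning and shifting time, it suffices to estimate our operators on \emph{atoms}, that is, deterministic functions $\varphi$ supported in $I_0$ with $\|\varphi\|=1$. In particular, an operator of the form $\mathcal V$ whose kernels are bounded by $\varepsilon e^{-\omega x/2}$, where $x=t-\tau_i-s$, has norm at most $C\varepsilon^{2\theta}$.

\begin{prop}\label{prop:inverse}
If \eqref{eq:decay} holds, there is $T_0$ such that $1-\mathcal V$ has a bounded right inverse on $\mathfrak X$ whenever $\tau_{\min}\ge T_0$.
\end{prop}

\begin{proof}
\emph{Step 1: a local solution.} Let $n$ be large, $\Delta:=n^{k+1}$ and $T_0:=2n^k\Delta+1$. Put
\[
D:=\bigcup_{|m|<n}[m\cdot\tau,m\cdot\tau+\Delta].
\]
Let $J_1<\dots<J_r$ be the connected components of $D+[0,\Delta]$. Then $r\le n^k$, and every $J_q$ is shorter than every delay.

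Let $\mathcal V_\Delta$ be $\mathcal V$ with $e^{Ax}$ replaced by $E_\Delta(x):=e^{Ax}\ind_{[0,\Delta]}(x)$. For an atom $\varphi$, let $G$ solve
\[
G=\varphi+\mathcal V_\Delta(\ind_DG).
\]
The operator $\mathcal V_\Delta\ind_D$ moves forcing in $J_q$ to times after $J_q$. So the Volterra series of $G$ ends after $r$ steps, and $\E\|G\|^2\le C^{n^k}$. Moreover, $G$ is supported in at most $Cn^k\Delta$ of the intervals $I_j$. Define
\[
\mathcal S\varphi:=\ind_DG,\qquad\mathcal R\varphi:=\ind_{D^c}G+(\mathcal V-\mathcal V_\Delta)\mathcal S\varphi .
\]
Extend $\mathcal S$ and $\mathcal R$ to bounded linear operators on $\mathfrak X$ by applying the construction, shifted by $j$, to each $F\ind_{I_j}$. Then $(1-\mathcal V)\mathcal S=1-\mathcal R$. With $U:=\|\ind_{D^c}G\|^2$ we have
\begin{equation}\label{eq:R}
\|\mathcal R\varphi\|_{\mathfrak X}\le Cn^k\Delta\big(\E U^\theta+C^{n^k}e^{-\theta\omega\Delta}\big).
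\end{equation}
It remains to bound $\E U^\theta$, uniformly over all resonances between the delays.

\emph{Step 2: concavity in the covariance.} Let $S$ be an integrable function with values in the positive semidefinite matrices, and let $B$ be a $d$-dimensional Brownian motion independent of $W$. Denote by $\mathcal N_q(S)$ the law of
\[
t\mapsto\int_{D\cap J_q}E_\Delta(t-s)S(s)^{1/2}\,dB_s .
\]
This function is centred Gaussian and supported in $J_q$, and its covariance is linear in $S$. Put $(\Lambda S)(t):=\sum_iN_iS(t-\tau_i)N_i^T$.

The forcing on $J_q$ is known before $J_q$ begins. Therefore $\sum_iG^i(G^i)^T$ is the final state $S_r$ of the Markov chain
\[
S_0=\sum_i\varphi^i(\varphi^i)^T,\qquad S_q=S_{q-1}+\Lambda(u_qu_q^T),\qquad u_q\sim\mathcal N_q(S_{q-1}),
\]
and $U=\int_{D^c}\tr S_r$. Let $\Phi_q(S)$ be the expectation of $U^\theta$ when the chain is started from $S_q=S$.

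We claim that $\Phi_q$ is concave. The remaining steps of the chain are realized by the linear equation
\[
u(t)=\int_{D\cap(J_{q+1}\cup\dots\cup J_r)}E_\Delta(t-s)\Big(S(s)^{1/2}dB_s+\sum_iN_iu(s-\tau_i)\,dW^i_s\Big),
\]
and in this realization
\[
U=\int_{D^c}\tr S+\sum_i\|\ind_{D^c}N_iu(\cdot-\tau_i)\|^2 .
\]
Given $W$, the function $u$ is a Wiener integral against $B$, with covariance linear in $S$. The claim follows from Lemma \ref{lem:cov}.

\emph{Step 3: comparison with the lattice.} Using independent Brownian motions $W^{m,i}$, define $G_0:=\varphi$ and
\[
y_m(t):=\sum_i\int_DE_\Delta(t-s)G^i_m(s)\,dW^{m,i}_s,\qquad G^i_{m+e_i}(t):=N_iy_m(t-\tau_i).
\]
Here $G^i_m=0$ if $m\neq0$ and $m_i=0$. As in Step 1, $G_m=0$ for $|m|>r$. Write $y_{m,q}:=y_m\ind_{J_q}$ and set
\[
\bar S_0:=S_0,\qquad\bar S_q:=\bar S_{q-1}+\Lambda\Big(\sum_my_{m,q}y_{m,q}^T\Big).
\]
Given the noise before $J_q$, the $y_{m,q}$ are independent centred Gaussian functions. Let $\varepsilon_m$ be independent uniform signs. Then $u=\sum_m\varepsilon_my_{m,q}$ has conditional law $\mathcal N_q(\bar S_{q-1})$, and the average of $uu^T$ over the signs is $\sum_my_{m,q}y_{m,q}^T$. By concavity,
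\[
\E\Phi_q(\bar S_q)\ge\E\Phi_q\big(\bar S_{q-1}+\Lambda(uu^T)\big)=\E\Phi_{q-1}(\bar S_{q-1}).
\]
Iterating this inequality, we find
\[
\E U^\theta=\Phi_0(S_0)\le\E\Phi_r(\bar S_r)\le\sum_{l\le r}\E U_l^\theta,\qquad U_l:=\sum_{|m|=l}\|\ind_{D^c}G_m\|^2 .
\]

\emph{Step 4: estimates on the lattice.} If $|m|=l<n$, then $\ind_{D^c}G_m$ is supported in $t-m\cdot\tau>\Delta$. As in \eqref{eq:weight}, this gives $\E U_l\le C^{l+1}e^{-\omega\Delta}$.

If $l\ge n$, we use $U_l\le C\sum_{|m|=l-1}\|y_m\|^2$. By Corollary \ref{cor:mono} we may drop the restriction to $D$. Replacing $E_\Delta$ by the full exponential then changes the kernels only where $t-m\cdot\tau>\Delta$, which costs at most $C^{l+1}e^{-\omega\Delta}$ in mean square. In the variable $x=t-m\cdot\tau$, the result is the lattice system started from
\begin{equation}\label{eq:atomstart}
y_0(x)=e^{Ax}\sum_i\int_0^{x\wedge1}e^{-As}\varphi^i(s)\,dW^{0,i}_s .
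\end{equation}
By Doob's inequality, Proposition \ref{prop:start}(i) applies with $\E K^2\le C$. With \eqref{eq:decay}, we conclude that
\[
\E U^\theta\le Ce^{-cn}+C^{n^k}e^{-\theta\omega\Delta}.
\]
Since $\Delta=n^{k+1}$, we can fix $n$, independently of the delays, such that \eqref{eq:R} is at most $1/2$. Then $\mathcal S\sum_j\mathcal R^j$ is a right inverse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sys}(a)]
The operator $1-\mathcal V$ is block triangular with bounded blocks. Proposition \ref{prop:inverse}, applied to the diagonal blocks, and back substitution give a bounded right inverse for all sufficiently large delays.

Fix such delays. The operator $\mathcal V_\gamma=e^{\gamma t}\mathcal Ve^{-\gamma t}$ has kernels $e^{\gamma(x+\tau_i)}N_ie^{Ax}$, so it tends to $\mathcal V$ in norm as $\gamma\to0$. Hence $1-\mathcal V_\gamma$ has a bounded right inverse for some $\gamma\in(0,\omega)$. Since $e^{\gamma t}F_{\rm in}\in\mathfrak X$, uniqueness gives $e^{\gamma t}F\in\mathfrak X$. Thus $\E\|e^{\gamma t}F\|^{2\theta}<\infty$, and Lemma \ref{lem:path} applies.
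\end{proof}

\subsection{Instability}
\begin{proof}[Proof of Theorem \ref{theo:sys}(b)]
Choose $\xi\ne0$ in the coordinates of a diagonal block with $\rho_\infty>1$. The corresponding component of $X$ solves the equation of that block, so we may assume irreducibility.

Fix $\theta\le1/8$ with $2c_0\theta<\log\rho_\infty$. For unit vectors $v$, inequality \eqref{eq:conc}, Proposition \ref{prop:start}(ii) and Jensen's inequality give
\[
\E\log v^TQ_nv\ge\E\log Z_n-c_0\theta n-C .
\]
A second application of \eqref{eq:conc} yields
\[
\delta_n:=\sup_{|v|=1}\E(v^TQ_nv)^{-\theta}\le C\exp\big(-\theta\,\E\log Z_n+2c_0\theta^2n\big).
\]
Hence $\liminf_n\delta_n=0$.

For the delays \eqref{eq:sep}, each iterated integral in \eqref{eq:unfold} uses each interval $[jT,(j+1)T)$ at most once. Fix $n$ with $\delta_n<\infty$. By \eqref{eq:rev} and Lemma \ref{lem:limit}, $\E(v^TQ_{n,T}v)^{-1/4}$ is bounded uniformly in $v$ as $T\to\infty$. Convergence in law, uniform integrability and compactness of the sphere show that, for large $T$,
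\begin{equation}\label{eq:neg}
\sup_{|v|=1}\E(v^TQ_{n,T}v)^{-\theta}\le2\delta_n .
\end{equation}

To iterate this bound, introduce
\[
M_t:=|X_t|^2+\sum_i\int_t^{t+\tau_i}|F^i_s|^2\,ds,\qquad\Xi_t:=\int_{t+nT}^{t+(n+3)T}|X_s|^2\,ds .
\]
The variable $M_t$ is $\mathcal F_t$-measurable. It\^o's isometry on three successive intervals of length $T\le\tau_{\min}$ gives $\E[\Xi_t\mid\mathcal F_{t+nT}]\le CM_{t+nT}$. By Jensen's inequality,
\begin{equation}\label{eq:MXi}
M_{t+nT}^{-\theta}\le C\,\E[\Xi_t^{-\theta}\mid\mathcal F_{t+nT}].
\end{equation}

Let $X^{s,v}$ be the solution started at time $s$ from $v$ with zero history, and let $\Xi_t^{s,v}$ be the corresponding value of $\Xi_t$. Sorting the Volterra series by the innermost integration shows that, after time $t+\tau_{\max}$,
\[
X=X^{t,X_t}+\sum_i\int_t^{t+\tau_i}X^{s,F^i_s}\,dW^i_s .
\]
For $s\ge t$, the process $X^{s,v}$ uses $W^j$ only after time $t+\tau_j$. The integrals are therefore Wiener integrals conditionally on the $\sigma$-field $\mathcal G$ generated by $\mathcal F_t$ and by the increments of each $W^j$ after $t+\tau_j$. We may assume $n\ge2$ and $\tau_{\max}\le2T$. Then, given $\mathcal G$, the variable $\Xi_t$ is the squared norm of a Gaussian vector, and
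\[
\E[\Xi_t\mid\mathcal G]=\Xi_t^{t,X_t}+\sum_i\int_t^{t+\tau_i}\Xi_t^{s,F_s^i}\,ds .
\]
The right-hand side is $M_t$ times an average of variables $\Xi_t^{s,v}$ with $|v|=1$. The weights and the vectors $v$ are $\mathcal F_t$-measurable. Each $\Xi_t^{s,v}$ dominates $\int_{s+nT}^{s+(n+1)T}|X^{s,v}|^2$, whose conditional law given $\mathcal F_t$ is that of $v^TQ_{n,T}v$.

Now combine \eqref{eq:MXi}, \eqref{eq:rev} with $r=1$, the convexity of $x^{-\theta}$, and \eqref{eq:neg}. This gives
\[
\E[M_{t+nT}^{-\theta}\mid\mathcal F_t]\le C\delta_nM_t^{-\theta},
\]
with $C$ independent of $n$ and $T$. Choose $n$ with $C\delta_n\le1/2$, and then $T$ large. We get $\E M_{jnT}^{-\theta}\le2^{-j}|\xi|^{-2\theta}$, so $M_{jnT}$ almost surely grows exponentially in $j$. Since $M_t\le C(1+\tau_{\max})\sup_{[t-\tau_{\max},t]}|X|^2$, the claim follows.
\end{proof}

\section{Scalar equations with arbitrary delays}\label{sec:scalar}

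For short delays, the solution no longer splits into conditionally centred Gaussian pieces. In dimension one, the following property of noncentral quadratic forms takes the place of Lemma \ref{lem:cov}.

\begin{lemm}\label{lem:noncentral}
Let $\phi$ be concave and Lipschitz on $[0,\infty)$.
\begin{enumerate}
\item[(i)] For a fixed vector $u$ and a centred Gaussian vector $V$ in a finite-dimensional space, the map $w\mapsto\E\phi(|\sqrt w\,u+V|^2)$ is concave and Lipschitz on $[0,\infty)$.
\item[(ii)] For finite vectors $\nu,\lambda$ and independent standard normal variables $g,g_m$,
\[
\E\phi\big((|\nu|+|\lambda|g)^2\big)\le\E\phi\Big(\sum_m(\nu_m+\lambda_mg_m)^2\Big).
\]
\end{enumerate}
\end{lemm}

\begin{proof}
(i) Diagonalize the covariance of $V$ and use
\[
\E e^{-z(\sqrt w\,u_j+\lambda_jg)^2}=(1+2z\lambda_j^2)^{-1/2}\exp\Big(-w\,\frac{u_j^2z}{1+2z\lambda_j^2}\Big).
\]
The last fraction is the Laplace exponent of a compound Poisson process, or of a drift if $\lambda_j=0$. Thus $|\sqrt w\,u+V|^2$ has the law of $|V|^2+L_w$, where $L$ is an independent subordinator with $\E L_w=w|u|^2$. This gives the Lipschitz property. Concavity follows by applying
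\[
\phi(x+l+l')-\phi(x+l)-\phi(x+l')+\phi(x)\le0\qquad(l,l'\ge0)
\]
to two consecutive increments of $L$ over intervals of equal length.

(ii) We may assume $\lambda\ne0$. The function $p(t,w)=\E\phi((\sqrt w+|\lambda|\sqrt{1-t}\,g)^2)$ is smooth for $t<1$ and solves $p_t+|\lambda|^2(p_w+2wp_{ww})=0$. By (i), $p_w$ is bounded and $p_{ww}\le0$. Let $R^m_t=(\nu_m+\lambda_mB^m_t)^2$ with independent Brownian motions $B^m$, and let $R=\sum_mR^m$. The drift of $p(t,R_t)$ is
\[
2\Big(\sum_m\lambda_m^2R^m_t-|\lambda|^2R_t\Big)p_{ww}\ge0 .
\]
Hence $\E\phi(R_1)\ge p(0,|\nu|^2)$.
\end{proof}

\begin{prop}\label{prop:compare}
Let $d=1$, let $\tau\in[0,\infty)^k$ and $(\xi,f)$ be arbitrary, and put
\[
y_0(t):=e^{-at}\xi+\sum_ib_i\int_0^{t\wedge\tau_i}e^{-a(t-s)}f_{s-\tau_i}\,dW^{0,i}_s .
\]
For every continuous, concave, nondecreasing $\phi\ge0$, extended to $\infty$ by its limit,
\[
\E\phi\Big(\int_0^\infty X_t^2\,dt\Big)\le\E\phi\Big(\sum_nZ_n[y_0]\Big).
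\]
\end{prop}

\begin{proof}
By monotone approximation we may take $\phi$ Lipschitz. Let $h>0$, $\alpha=e^{-ah}$ and $d_i=\lfloor\tau_i/h\rfloor$. With independent standard normal variables $\eta$, consider the Euler schemes
\begin{align*}
x_{j+1}&=\alpha x_j+\sqrt h\sum_ib_i\,x_{j-d_i}\,\eta^i_j,\\
y_{m,j+1}&=\alpha y_{m,j}+\sqrt h\sum_ib_i\,y_{m-e_i,j-d_i}\,\eta_j^{m,i},\qquad m\in\mathbb N_0^k .
\end{align*}
We set $x_0=y_{0,0}=\xi$ and $x_j=y_{-e_i,j}=f_{jh}$ for $j<0$. All other initial and boundary values are zero.

The squares $w_j=x_j^2$ form a chain with memory. Given the past, $w_{j+1}$ has the law of
\begin{equation}\label{eq:step}
\big(\alpha\sqrt{w_j}+\sqrt{s_j}\,g\big)^2,\qquad s_j=h\sum_ib_i^2w_{j-d_i}.
\end{equation}
Fix a final index $\ell$. Let $\Phi_j(w_0,\dots,w_j)$ be the expectation of $\phi(h\sum_{l=0}^\ell w_l)$ when the chain is continued from the given values.

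We claim that $\Phi_j$ is concave and Lipschitz in its last argument. Continue the first scheme from the values $x_l=\sqrt{w_l}$, $l\le j$. The variables $\eta^i_l$ with $l-d_i<j\le l$ multiply known constants, so they act as additive noise. Given all the other variables $\eta$, we therefore have
\[
(x_j,\dots,x_\ell)=\sqrt{w_j}\,u+V,
\]
with $u$ fixed and $V$ centred Gaussian, neither depending on $w_j$. Lemma \ref{lem:noncentral}(i) proves the claim, since $\E|u|^2<\infty$.

Put $\bar w_j=\sum_{m\in\mathbb N_0^k}y_{m,j}^2$ for $j\ge0$, and $\bar w_j=w_j$ for $j<0$. Given the past, $\bar w_{j+1}$ is a finite sum $\sum_m(\nu_m+\lambda_mg_m)^2$ with
\[
|\nu|^2=\alpha^2\bar w_j,\qquad|\lambda|^2=h\sum_ib_i^2\bar w_{j-d_i}.
\]
By Lemma \ref{lem:noncentral}(ii) and \eqref{eq:step}, $\E\Phi_j(\bar w_0,\dots,\bar w_j)$ is nondecreasing in $j$. Comparing $j=0$ with $j=\ell$ gives
\[
\E\phi\Big(h\sum_{l=0}^\ell w_l\Big)\le\E\phi\Big(h\sum_{l=0}^\ell\bar w_l\Big).
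\]
The two schemes discretize linear delay equations with bounded coefficients, in $\mathbb R$ and in $\ell^2(\mathbb N_0^k)$. By the usual Gronwall estimate, they converge in mean square on bounded intervals to $X_t$ and to a copy of $(y_m(t-m\cdot\tau))_m$. Let $h\to0$ with $\ell h\to t$, and then let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:scalar}]
The second assertion is Theorem \ref{theo:sys}(b). Let $\rho_\infty<1$, fix the delays, and choose $\theta\le1/8$ as in \eqref{eq:decay}.

For $0<\gamma<a$, the process $e^{\gamma t}X_t$ solves \eqref{eq:sdde} with parameters $a-\gamma$ and $e^{\gamma\tau_i}b_i$. Let $Z_{n,\gamma}$ be the lattice energies for these parameters. By Corollary \ref{cor:mono} we may increase $e^{\gamma\tau_i}$ to $e^{\gamma\tau_{\max}}$. Brownian scaling in $x$ then gives
\[
\E Z_{n,\gamma}^\theta\le\Big(\frac a{a-\gamma}\Big)^{(n+1)\theta}e^{2n\theta\gamma\tau_{\max}}\,\E Z_n^\theta .
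\]
This is summable in $n$ for small $\gamma$. Propositions \ref{prop:compare} and \ref{prop:start}(i) now show that $\E(\int_0^\infty e^{2\gamma t}X_t^2dt)^\theta<\infty$ for all initial data. Lemma \ref{lem:path} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cx}]
By \eqref{eq:unfold} and It\^o's isometry, $\mathcal E_\tau$ and $\mathcal E_\infty$ have mean $\sum_n\rho^n/(2a)=1/(2a-b^2)$. Proposition \ref{prop:compare} with the functions $\phi(x)=\min(x,c)$ therefore gives the lower bound. Its sharpness is part of Lemma \ref{lem:limit}.

For $\tau=0$ we have $X_t^2=\exp(2bB_t-(2a+b^2)t)$ with a Brownian motion $B$. Dufresne's identity \cite{D} states that $\int_0^\infty e^{2(B_s-\mu s)}ds$ has the law of $1/(2\Gamma_\mu)$. Hence $\mathcal E_0$ has the law of $1/(2b^2\Gamma_\mu)$.

It remains to show $\E\phi(\mathcal E_\tau)\le\E\phi(\mathcal E_0)$ for convex $\phi$. As the means agree, we may take $\phi$ smooth, nonnegative and nondecreasing, with $\phi''$ compactly supported. Put
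\[
\Phi(w,z):=\E\phi(z+w\mathcal E_0),\qquad\psi(x,z):=\Phi(x^2,z).
\]
Since $\E\mathcal E_0<\infty$, the functions $\Phi_z$, $\Phi_w$ and $w\Phi_{ww}$ are bounded and continuous on $w,z\ge0$. The same then holds for $\psi_{xx}$. Moreover, $\Phi_w$ is nondecreasing in $w$. The backward equation for $\tau=0$, divided by $x^2$, reads
\begin{equation}\label{eq:back}
\tfrac12b^2\psi_{xx}+\psi_z=2a\,\Phi_w(x^2,z).
\end{equation}

For the delayed equation we keep track of the variance that has been generated but not yet released. Let
\[
P_t:=\sum_ib_i^2\int_{t-\tau_i}^tX_s^2\,ds,\quad z_t:=\int_0^tX_s^2\,ds,\quad\Psi(x,P,z):=\E\psi(x+\sqrt Pg,z),
\]
with $g$ standard normal. Then $\Psi_P=\frac12\Psi_{xx}$ and $dP_t+d\langle X\rangle_t=b^2X_t^2dt$. By It\^o's formula and \eqref{eq:back}, the drift of $\Psi(X_t,P_t,z_t)$ at the point $(x,P,z)$ is
\[
-ax\Psi_x+x^2\big(\tfrac12b^2\Psi_{xx}+\Psi_z\big)=-2ax\sqrt P\;\E\Big[g\,\Phi_w\big((x+\sqrt Pg)^2,z\big)\Big].
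\]
Pairing $g$ with $-g$ shows that this is nonpositive. The martingale part is square integrable on bounded intervals, because $\Psi_x$ grows at most linearly. Since $\Psi\ge\phi(z)$, we obtain
\[
\E\phi(z_t)\le\Psi(1,0,0)=\E\phi(\mathcal E_0).
\]
Let $t\to\infty$.
\end{proof}

\section{Applications and Examples}\label{sec:ex}

We have no closed formula for $\rho_\infty$ in general. The examples below show that both $\rho_\infty=\rho$ and $\rho_\infty<\rho$ occur, and that systems differ from scalar equations.

\smallsection{Example: Several noise channels}
Let $d=1$ and $p_i=b_i^2/b^2$. Let $\pi$ be the return probability of the random walk on $\mathbb Z^k$ that takes each of the steps $\pm e_i$ with probability $p_i/2$. We claim that
\[
\pi<\tfrac13\quad\Longrightarrow\quad\rho_\infty=\rho .
\]
The proof is a second moment argument in the spirit of \cite{B}. By scaling, let $2a=b=1$, so that $Z_n$ is a martingale of mean one. With $\sigma_m=\sum_ip_iY_{m-e_i}^2$ we have
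\[
dY_m^2=(\sigma_m-Y_m^2)\,dx+dL_m,\qquad d\langle L_m\rangle=4Y_m^2\sigma_m\,dx,
\]
where the martingales $L_m$ are orthogonal. Thus $Z_n=1+\sum_{|m|\le n}L_m(\infty)$, and $\E Z_n^2\le1+4\sum_mq_m$ with $q_m:=\int_0^\infty\E[Y_m^2\sigma_m]\,dx$.

Let $h_m(x)=e^{-x}\prod_i(p_ix)^{m_i}/m_i!$. Variation of constants gives
\[
Y_m^2(x)=h_m(x)+\sum_{m'\le m}\int_0^xh_{m-m'}(x-s)\,dL_{m'}(s).
\]
The same formula holds for $\sigma_m$, with $h+h'$ in place of $h$. Therefore
\[
q_m=\kappa_m+4\sum_{m'\le m}\kappa_{m-m'}q_{m'},\qquad\kappa_m:=\int_0^\infty h_m(h_m+h_m')\,dx .
\]
Here $\kappa_0=0$, and for $m\ne0$,
\[
\kappa_m=\int_0^\infty h_m^2\,dx=\frac12\,(2|m|)!\prod_i\frac{(p_i/2)^{2m_i}}{(m_i!)^2}.
\]
So $2\sum_m\kappa_m$ is the expected number of returns of the walk, namely $\pi/(1-\pi)$. For $\pi<1/3$ we obtain $\E Z_n^2\le(1-\pi)/(1-3\pi)$. Hence $Z_n$ has a nonzero limit with positive probability, and \eqref{eq:as} proves the claim.

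For equal weights, $\pi\approx0.193$ when $k=4$ \cite{M}. By Theorem \ref{theo:scalar}, the threshold for almost sure stability at all delays is then $b^2=2a$. For $k=3$ one has $\pi\approx0.3405$, and we do not know whether $\rho_\infty=\rho$.

\smallsection{Example: Rotational noise stabilized by delay}
Consider the irreducible system
\begin{equation}\label{eq:rot}
dX_t=-\tfrac12X_t\,dt+\beta JX_{t-\tau}\,dW_t,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation}
For $\tau=0$, It\^o's formula gives $|X_t|^2=e^{(\beta^2-1)t}|\xi|^2$. The lattice solution is $\beta^nJ^nY_n$, where $Y_n$ is the scalar lattice solution with $k=1$ and $2a=b=1$. We show that this scalar system has $\rho_\infty<1$, following the polymer arguments of \cite{CSY,CV}.

Let $\theta=1/8$, $u_n=\E Z_n^\theta\le1$ and $\nu_n(dx)=Y_n(x)^2dx/Z_n$. Given the first $n$ levels, $R=Z_{n+1}/Z_n$ has the form $\sum_j\lambda_jg_j^2$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Its conditional variance is
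\[
v=2\iint e^{-|x-x'|}\,\nu_n(dx)\,\nu_n(dx'),
\]
and its third central moment is $8\sum_j\lambda_j^3\le4v$. By the Cauchy--Schwarz inequality, $(R-1)^2/(1+R)$ has conditional mean at least $v/6$. Since
\[
R^\theta\le1+\theta(R-1)-c\,(R-1)^2/(1+R),
\]
the conditional mean of $R^\theta$ is at most $1-cv$.

Let $I=[n-n^{2/3},n+n^{2/3}]$. Dividing $I$ into intervals of length at most one gives
\[
v\ge cn^{-2/3}\nu_n(I)^2\ge cn^{-2/3}\big(1-2\nu_n(I^c)^\theta\big).
\]
Because $\E Y_n(x)^2=e^{-x}x^n/n!$, we have $\E(Z_n\nu_n(I^c))^\theta\le Ce^{-cn^{1/3}}$. Hence
\[
u_{n+1}\le(1-cn^{-2/3})u_n+Ce^{-cn^{1/3}},
\]
and iterating from $n/2$ to $n$ shows that $nu_n\to0$.

Next, split $Y_n$ into its restrictions to the intervals $I_j$. Each piece starts a shifted lattice system of the form \eqref{eq:atomstart}. Proposition \ref{prop:start}(i) gives
\[
u_{n+1+l}\le Cu_l\sum_j\E\|Y_n\ind_{I_j}\|^{2\theta}\le C\big(2nu_n+e^{-cn}\big)u_l,
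\]
where we treated $j<2n$ and $j\ge2n$ separately. For a suitable $n$ the prefactor is at most $1/2$. So $u_l$ decays exponentially, and $\rho_\infty<1$ by Jensen's inequality.

Consequently, for $\beta$ slightly larger than one, \eqref{eq:rot} has $\rho_\infty<1<\rho$. Without delay, every nonzero solution grows exponentially. By Theorem \ref{theo:sys}(a), every sufficiently long delay makes the equation almost surely exponentially stable. Thus Theorem \ref{theo:scalar} does not extend to $d=2$.

\end{document}
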